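# The Price of Uncertain Task Types in Expert Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that routes tasks to experts wastes capacity when it does not know what kind of task it holds. We ask which pools of experts make this waste large. We use the model of Shah, Gulikers, Massoulié and Vojnović, with success/failure feedback. The *price of uncertainty* of a skill matrix is the worst ratio, over service rates and task populations, of the optimal throughputs with known and with unknown types.

We determine this price for every skill matrix up to a factor of 8. It lies between $\kappa/2$ and $4\kappa$ for an explicit specialization index $\kappa$, and both constants are best possible. It is also at most the rank $d$ of the matrix. We then let the platform put one question with $L$ possible answers to each arriving task, where the question may vary between tasks. For $L$ at most polynomial in $d$, the worst price at rank $d$ is $\Theta(d/L+\sqrt d)$. A price bounded by an absolute constant needs $\Theta(d)$ bits per task in the worst case.

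## 1 Introduction

Question-and-answer sites, help desks and labour platforms send tasks to experts on the basis of incomplete descriptions. A failed attempt teaches the platform something about the task, but it uses time that another task needed. Shah, Gulikers, Massoulié and Vojnović [17] modelled this trade-off, described the stability region by an infinite linear program, and gave a throughput-optimal policy. They also raised the issue of measuring the throughput lost to uncertainty. For one family with two experts and two types, they found a loss of up to 25%.

Traffic and staffing change faster than skills, so one would like to know what the skills alone imply. We study two questions:

- Which skill matrices allow a large loss, and which keep it bounded for all traffic and staffing levels?
- How much must the platform learn about each task on arrival to remove the loss?

The loss turns out to be governed by specialists. Call $n$ experts *specialists* for $n$ types if each is better at her own type than at the other $n-1$ types added together. The worst loss is within constant factors of the largest such $n$. Uncertainty about difficulty alone costs at most a factor of 4, however many levels of difficulty there are.

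Our contributions are as follows. All prices are worst cases over service rates and type distributions, with binary feedback.

- We prove that the price of uncertainty is between $\kappa/2$ and $4\kappa$, with optimal constants, and that $\kappa$ is within constant factors of the number of specialists.
- We prove that the price is at most the rank of the skill matrix. This is sharp for every rank.
- We allow one free, truthfully answered question per task, which the platform may choose at random. For every skill matrix, we identify the submatrices that decide how many answers are needed to reach a given price.
- For rank $d$ we find a plateau. The worst price falls in proportion to $1/L$ until the number of answers $L$ reaches $\sqrt d$. It then stays of order $\sqrt d$ for all $L$ polynomial in $d$. For $L$ up to $2^d$ we determine it within a factor $O(\sqrt{\log d})$.

Section 2 sets up the model and Section 3 states the results without questions. Section 4 is a case study, and Section 5 treats questions. Sections 6 and 7 give related work and conclusions. All proofs are in Section 8.

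## 2 Problem Setting

There are finite sets $C$ of task types and $S$ of experts. An attempt by expert $s$ resolves a task of type $c$ with probability $p_{sc}$, independently of other attempts given the type. Attempts may be repeated, and each reveals only success or failure. We call $P=(p_{sc})$ the *skill matrix*, write $p_s$ for its rows, and assume that it has no zero column. For $y\in\mathbb R_+^C$ and $A\subseteq C$, write $y(A)=\sum_{c\in A}y_c$ and $|y|=y(C)$.

### 2.1 Single Task Scenario

Suppose that an attempt by expert $s$ costs $w_s>0$. A *list* is an infinite sequence of experts $s_1,s_2,\dots$, tried in order until one succeeds. For a measure $y$ on types, define the unresolved mass and the optimal cost by
$$
y^n_c=y_c\prod_{i\le n}(1-p_{s_ic}),\qquad V(y)=\inf_{\text{lists}}\ \sum_{n\ge0}w_{s_{n+1}}|y^n|.
$$
Let $t_c=\min_s w_s/p_{sc}$, and let $s(c)$ attain this minimum. A list of finite cost has $|y^n|\to0$, and $w_{s_{n+1}}y^n_c\ge t_c(y_c^n-y_c^{n+1})$. Hence $V(y)\ge\langle y,t\rangle$. Equality holds when $y$ is supported on one type, so $t_c$ is the cost of a task known to have type $c$.

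Let $x$ be a probability vector on $S$, and draw experts independently with probabilities proportional to $x_s/w_s$. Wald's identity gives
$$
V(y)\le\sum_c \frac{y_c}{\sum_s x_sp_{sc}/w_s}. \tag{1}
$$

### 2.2 Online Task Arrivals

Tasks arrive as a Poisson process of rate $\lambda$, with independent types of known law $z$. Attempts by expert $s$ take independent exponential times of rate $\mu_s>0$. As in [17], policies may preempt and may put several experts on one task.

When a task arrives, the platform chooses a *question*, meaning a partition of $C$ into at most $L$ parts. It is told which part contains the task's type. The choice may be random and may differ between tasks. Thus $L=1$ gives no information, and $L\ge|C|$, written $L=\infty$, reveals the type.

Let $\lambda_L(z,\mu)$ be the supremum of the arrival rates at which some policy, started empty, keeps the expected number of tasks bounded.

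**Definition 1 (Price of uncertainty).**
$$
\rho_L(P)=\sup_{z,\mu}\frac{\lambda_\infty(z,\mu)}{\lambda_L(z,\mu)}.
$$

In [17] each task arrives with its own prior. If the priors have mean $z$, the optimal throughput lies between $\lambda_1(z,\mu)$ and $\lambda_\infty(z,\mu)$. So $\rho_1(P)$ is also the worst ratio over all distributions of priors. Our upper bounds on $\rho_L$ remain valid with richer feedback, since the platform can ignore it. The lower bounds are for binary feedback.

The following lemma reduces throughput to the single-task problem. It is a dual form of the flow conditions in [17], adapted to questions. Let $V_L(z)$ be the minimum of $\sum_{\ell}V(z\mathbf 1_{C_\ell})$ over partitions $C_1,\dots,C_L$ of $C$, with empty parts allowed.

**Lemma 1.** *For every $P$ and $L$,*
$$
\lambda_L(z,\mu)=\inf_{w>0}\frac{\langle w,\mu\rangle}{V_L(z)},\qquad
\rho_L(P)=\sup_{w>0,\ z}\frac{V_L(z)}{\langle z,t\rangle}.
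$$

## 3 Price of Uncertainty

This section bounds $\rho_1(P)$ by quantities that involve neither policies nor posterior distributions.

**Definition 2 (Specialization index).** $\kappa(P)$ is the least $K$ such that every distribution $z$ on $C$ has a type $c$ in its support with
$$
p_{sc}\le K\langle p_s,z\rangle\quad\text{for all }s\in S.
$$

Thus $\kappa>K$ when, in some population of tasks, every type has an expert who is more than $K$ times as good at it as at a random task. Point masses show that $\kappa\ge1$, and choosing the most likely type shows that $\kappa\le|C|$. Rescaling a row of $P$ does not change $\kappa$.

**Theorem 1.** *For every skill matrix,*
$$
\tfrac12\kappa(P)\le\rho_1(P)\le4\kappa(P).
$$
*Neither constant can be improved. For every integer $K\ge1$, the supremum of $\rho_1$ over matrices with $\kappa=K$ is $4K$. The identity matrix $I_K$ has $\kappa=K$ and $\rho_1\le(K+1)/2$.*

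For the upper bound, we apply Definition 2 after each failure to the cheaper half of the unresolved mass. We then sum the costs as in the analysis of min-sum set cover [11].

The index has a combinatorial counterpart.

**Definition 3 (Number of specialists).** $\sigma(P)$ is the largest $n$ for which there are experts $s_1,\dots,s_n$ and types $c_1,\dots,c_n$ with $p_{s_ic_i}>\sum_{j\ne i}p_{s_ic_j}$ for all $i$.

**Proposition 1.** *We have $\sigma/2\le\kappa\le4\sigma$, and hence $\sigma/4\le\rho_1\le16\sigma$. If all entries of $P$ are 0 or 1, then $\kappa=\sigma$.*

Skill matrices are often modelled as having low rank. The rank alone bounds the price, even when the latent factors have mixed signs.

**Theorem 2.** *For every skill matrix, $\rho_1(P)\le\operatorname{rank}P$. The supremum of $\rho_1$ over skill matrices of rank $d$ equals $d$.*

## 4 Ordered Difficulty: A Case Study

Call a set of types a *topic* if it can be ordered from easy to hard so that every expert's success probability is nonincreasing along the order. Experts may have skills in several topics.

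**Corollary 1.** *If $C$ is a union of $K$ topics, then $\rho_1(P)\le4K$. This is best possible for every $K$.*

The bound does not depend on the number of experts or of difficulty levels. For example, the price is at most 4 whenever $p_{sc}$ is an increasing function of the ability of $s$ minus the difficulty of $c$.

The Asymmetric($a$) system of [17] has one topic. Its two experts have rows $(1,a)$ and $(1,0)$, and its price can be found exactly.

**Proposition 2.** *For $0<a\le1$, this skill matrix has $\rho_1=1+a/(1+2\sqrt a)$.*

At $a=1$ the price is $4/3$. The 25% loss found in [17] is therefore the largest that these skills allow. For $a\le1/2$, the rates and prior chosen there give no loss, but other choices do.

## 5 Questions on Arrival

We now allow $L>1$. The relevant submatrices are those in which each diagonal entry dominates the other entries of its row one at a time.

**Definition 4.** For $K\ge1$, $\nu_K(P)$ is the largest $n$ for which there are experts $s_1,\dots,s_n$ and types $c_1,\dots,c_n$ with $p_{s_ic_i}>0$ and $p_{s_ic_i}>Kp_{s_ic_j}$ for all $j\ne i$.

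**Theorem 3.** *Let $P$ be a skill matrix and $K\ge1$.*

1. *If $L\ge2\nu_K(P)$, then $\rho_L(P)\le140K$.*
2. *If $L\le\nu_K(P)/K$, then $\rho_L(P)\ge K/4$.*

So $\log_2\nu_K+1$ bits per task give price $O(K)$, while $\log_2\nu_K-\log_2K$ bits leave price $\Omega(K)$.

Let $R(d,L)$ be the supremum of $\rho_L(P)$ over skill matrices of rank at most $d$. Theorem 2 says that $R(d,1)=d$.

**Theorem 4.** *Let $d$ and $L$ be positive integers.*

1. *We have $R(d,L)\le14d/L+7\sqrt d$. If $L\le d^\gamma$ for a positive integer $\gamma$, then*
$$
R(d,L)\ge\max\Big\{\frac d{2L},\ \frac{\sqrt d}{20\gamma}\Big\}.
$$
2. *We have $R(d,L)\ge\frac1{12}\sqrt{d/(1+\ln L)}$. If $2\le d\le L\le2^d$, then $R(d,L)\le38\sqrt{d\ln d/\ln L}$.*
3. *We have $R(d,4^d)\le21$.*

One might expect $d$ answers to be enough for $d$ latent skills. In the worst case they do no better, up to a constant, than $\sqrt d$ answers. The obstruction comes from tasks that each combine about $\sqrt d$ skills.

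The upper bounds in Theorems 3 and 4 share one construction. We repeatedly remove a set of types that one expert handles well, and we spread these sets evenly over the $L$ answers. The remaining mass decays exponentially, so the number of types does not enter the bounds.

## 6 Related Work

The model is from [17]. Bimpikis and Markakis [5] study two levels of difficulty and two levels of expertise. Massoulié and Xu [15] study the capacity needed to classify items accurately. Negi and Yilmaz [16] give a capacity formula for forums with known topics, which corresponds to $L=\infty$ in Lemma 1. These works analyse a given system. We know of no earlier characterization of the worst loss in terms of the skill matrix.

Throughput maximization for sequential tests also appears in *pipelined filter ordering* [10], and Liu et al. [14] reduce it to cost minimization. Lemma 1 is an instance of this standard duality, and we do not claim it as new. Lemma 2 adapts the argument of Feige, Lovász and Tetali [11]. They compare a greedy list with the best list, whereas we compare it with an observer who knows the type.

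In *online search*, deterministic experts with nested skills correspond to online bidding, whose randomized ratio is $e$ [8]. Disjoint hierarchies resemble the cow-path problem [13]. Corollary 1 allows arbitrary success probabilities and overlapping skills. Taking the worst case over costs follows the literature on *priced information* [7, 9].

The indices $\kappa$ and $\sigma$ resemble the disagreement coefficient and the star number in *active learning*. Proposition 1 is analogous to the identity between those quantities proved by Hanneke and Yang [12].

Our rank bounds use known *geometric tools*. Theorem 2 uses barycentric spanners [2]. The trace and entrywise-power argument in Theorem 4 is the one Alon [1] used for perturbed identity matrices, and codes are a standard source of such matrices. Barvinok [3] proves a related trade-off for approximating convex bodies by polytopes. For fixed costs, his Lemma 3.1 selects $O(d)$ experts such that every type has one within a factor $O(\sqrt d)$ of its best. Theorem 4 reaches that factor with about $\sqrt d$ answers, by assigning a mixture of experts to each answer.

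## 7 Conclusion

With binary feedback, the worst throughput loss from uncertain types is determined up to constants by the number of specialists, and it is at most the rank. One question per task reduces the worst price at rank $d$ to order $\sqrt d$ cheaply. Reducing it to a constant takes order $d$ bits.

Two problems remain. First, our bounds for superpolynomial $L$ differ by a factor of up to $O(\sqrt{\log d})$. A corresponding logarithmic gap appears in the rank bounds of [1]. Second, our upper bounds for $L>1$ let the question vary between tasks. The lower bounds also apply to a single fixed set of $L$ tags, but we have not determined the price in that case.

## 8 Proofs

### 8.1 Proof of Lemma 1

Write $\Lambda$ for the infimum in the lemma.

*Necessity.* Fix $w>0$ and a policy. Let $W(T)$ be the sum of $V(\zeta)$ over the posteriors $\zeta$ of the tasks present at time $T$. Since $V$ is positively homogeneous, an arrival increases $W$ by at least $V_L(z)$ in conditional expectation.

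A completed attempt by $s$ on a task with posterior $\zeta$ changes $W$ in conditional expectation by
$$
V\big((\zeta_c(1-p_{sc}))_c\big)-V(\zeta)\ge-w_s.
$$
The inequality holds because a list for $\zeta$ may start with $s$. Expert $s$ completes attempts at rate at most $\mu_s$, so
$$
\mathbb E W(T)\ge T\big(\lambda V_L(z)-\langle w,\mu\rangle\big).
$$
By (1), $V$ is bounded on distributions. Hence the expected number of tasks grows linearly whenever $\lambda>\Lambda$.

*Sufficiency.* A *plan* consists of a question and a finite sequence of experts for each answer. When the sequence ends, experts are drawn uniformly at random until success. Let $u_s<\infty$ be the plan's expected number of attempts by $s$. A list of finite cost can be cut after $n$ steps and completed at random, at extra cost $O(|y^n|)\to0$. Therefore the infimum of $\langle w,u\rangle$ over plans is $V_L(z)$ for every $w>0$.

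Let $\lambda<\Lambda$. We claim that some finite mixture of plans has $\lambda u_s<\mu_s$ for all $s$. Otherwise, separation gives a nonzero $w\ge0$ with $\lambda\langle w,u\rangle\ge\langle w,\mu\rangle$ for all plans. The costs $w+\delta\mathbf 1$ then give
$$
\Lambda\le\lambda\,\frac{\langle w+\delta\mathbf1,\mu\rangle}{\langle w,\mu\rangle},
$$
a contradiction for small $\delta$.

Let each task draw a plan from this mixture, and let each expert serve her queue in order of arrival. Take the class of a task to be its type, plan and position, counting the random phase as one position. We obtain an open network with finitely many classes, Markov routing, class-independent exponential service and all loads below one. Such a network has a stationary law with independent geometric queue lengths [4]. The law at time $T$ from the empty state is at most the stationary law divided by the stationary probability of that state. So the expected number of tasks is bounded.

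*The ratio.* Since $V_\infty(z)=\langle z,t\rangle$, the first formula gives $\rho_L\le\sup V_L(z)/\langle z,t\rangle$. Conversely, fix $w$ and $z$, and put
$$
\mu_s=\delta+\sum_{c:\,s(c)=s}z_c/p_{sc}.
$$
For any other costs $w'$, with informed costs $t'$, we have $\langle w',\mu\rangle\ge\langle z,t'\rangle$. Thus $\lambda_\infty\ge1$. Also $\lambda_L\le(\langle z,t\rangle+\delta\sum_sw_s)/V_L(z)$. Let $\delta\to0$. ∎

### 8.2 Two Cost Estimates

**Lemma 2.** *Let $y\ge0$, $f\in(0,\infty)^C$ and $B>0$. Suppose that for every $x>0$ and every nonzero $v$ with $0\le v\le y$ supported on $\{f\le x\}$, some expert has*
$$
\langle p_s,v\rangle/w_s\ge|v|/(Bx).
$$
*Then $V(y)\le4B\langle y,f\rangle$.*

*Proof.* Let $Q(u)=\min\{x\ge0:y(\{f>x\})\le u\}$. This function is nonincreasing, and $\int_0^{|y|}Q=\langle y,f\rangle$.

We build a list, writing $u_n=|y^n|$. If $u_n>0$, take $x=Q(u_n/2)$ and $v=y^n\mathbf1_{\{f\le x\}}$. Then $|v|\ge u_n/2$. Let $s_{n+1}$ be the expert given by the hypothesis. Since $u_n-u_{n+1}\ge\langle p_{s_{n+1}},v\rangle$,
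$$
w_{s_{n+1}}u_n\le2B\,Q(u_n/2)(u_n-u_{n+1})\le2B\int_{u_{n+1}}^{u_n}Q(u/2)\,du.
$$
Summing over $n$ proves the lemma. ∎

**Lemma 3.** *Let $z$ be a distribution, $\alpha\ge0$ and $\beta>0$. If $\sum_cz_c(p_{sc}/w_s-\alpha)^+\le\beta$ for every $s$, then*
$$
V_L(z)\ge\frac1{2(\alpha+\beta L)}.
$$

*Proof.* Let $y$ be the restriction of $z$ to a part of mass $u$. An attempt by $s$ resolves mass at most $\langle p_s,y\rangle\le w_s(\alpha u+\beta)$. Hence
$$
V(y)\ge\int_0^\infty\big(u-(\alpha u+\beta)\tau\big)^+d\tau=\frac{u^2}{2(\alpha u+\beta)}.
$$
Sum over the $L$ parts and apply the Cauchy–Schwarz inequality. ∎

### 8.3 Proof of Proposition 1

Take $\sigma$ specialists, and let $z$ be uniform on their types. Then $\langle p_{s_i},z\rangle<2p_{s_ic_i}/\sigma$, so $\kappa\ge\sigma/2$. For a 0/1 matrix the specialists form an identity submatrix, which gives $\kappa\ge\sigma$.

Now let $0<K<\kappa$. There is a distribution $z$ such that each $c$ in its support has an expert $e(c)$ with
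$$
p_{e(c)c}>K\langle p_{e(c)},z\rangle. \tag{2}
$$
Draw $n=\lfloor K/2\rfloor+1$ types independently from $z$. For each $i$, the sum $\sum_{j\ne i}p_{e(c_i)c_j}/p_{e(c_i)c_i}$ has mean at most $(n-1)/K\le1/2$. It is therefore below 1 with probability at least $1/2$. In some draw this holds for at least $n/2\ge K/4$ indices, and those indices give specialists. Thus $\kappa\le4\sigma$.

For a 0/1 matrix, (2) says that the support of $z$ is covered by skill sets of mass below $1/K$. A minimal subcover has more than $K$ members. Each member contains a type that lies in no other, so $\sigma>K$. ∎

### 8.4 Proof of Theorem 1 and Corollary 1

We use Lemma 1 throughout.

*Upper bound.* Let $v\ne0$ be supported on $\{t\le x\}$, and let $c$ be the type that Definition 2 gives for $v/|v|$. For $s=s(c)$,
$$
\frac{\langle p_s,v\rangle}{w_s}\ge\frac{|v|\,p_{sc}}{\kappa w_s}=\frac{|v|}{\kappa t_c}\ge\frac{|v|}{\kappa x}.
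$$
Lemma 2 yields $V(z)\le4\kappa\langle z,t\rangle$.

*Lower bound.* Let $0<K<\kappa$ and take $z$ as in (2). Put $w_s=K\langle p_s,z\rangle+\delta$. For small $\delta>0$ we have $t_c\le1$ on the support of $z$. Lemma 3 with $\alpha=0$ and $\beta=1/K$ gives $V(z)\ge K/2$.

*Sharpness of $1/2$.* Proposition 1 gives $\kappa(I_K)=K$. Try the experts in decreasing order of $z_c/w_c$. If $c$ precedes $c'$, then
$$
w_cz_{c'}\le\sqrt{w_cz_cw_{c'}z_{c'}}\le(w_cz_c+w_{c'}z_{c'})/2.
$$
The cost is $\sum_cw_cz_c$ plus the sum of $w_cz_{c'}$ over these pairs. It is therefore at most $\frac{K+1}2\langle z,t\rangle$.

*Sharpness of 4.* Index both types and experts by pairs $(i,h)$ with $1\le i\le K$ and $1\le h\le n$. Expert $(i,h)$ resolves type $(i,h')$ with probability $\eta\in(0,1)$ if $h'\le h$, and she resolves no other type. This is $\eta$ times a 0/1 matrix with $\sigma=K$, so $\kappa=K$.

Put $w_{(i,h)}=\eta h$ and $y_{(i,h)}=h^{-2}$. By homogeneity, $y$ need not be normalized. Then $t_{(i,h)}=h$ and $\langle y,t\rangle\le K(1+\ln n)$.

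Fix a list. Let $F(\tau)$ be the unresolved mass after its longest prefix with $\sum_jw_{s_j}\le\tau$. The cost of the list is $\int_0^\infty F$. Write the survival probability of type $(i,h)$ after this prefix as $e^{-H_{ih}}$, and let $\xi=-\ln(1-\eta)/\eta$. An attempt of cost $\eta h$ adds $\xi\eta$ to exactly $h$ of these exponents. Hence $\sum_{i,h}H_{ih}\le\xi\tau$.

We bound $F$ by the Lagrangian method of search theory [6]. For $x\in[1,n]$ and $H\ge0$, the inequality $e^u\ge1+u$ gives
$$
\frac{e^{-H}}{h^2}+\frac H{x^2}\ \ge\ g(h):=
\begin{cases}\big(1+2\ln(x/h)\big)/x^2,&h\le x,\\ 1/h^2,&h>x.\end{cases}
$$
The function $g$ is decreasing, so
$$
\sum_{h=1}^ng(h)\ge\int_1^ng=\frac4x-\frac{3+2\ln x}{x^2}-\frac1n.
$$
Sum over all types and take $\tau=2Kx/\xi$. This gives
$$
F(2Kx/\xi)\ge K\Big(\frac2x-\frac{3+2\ln x}{x^2}-\frac1n\Big).
$$
Integrating over $x\in[1,n]$ yields $V(y)\ge4K^2(\ln n-3)/\xi$. Thus
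$$
\rho_1\ge\frac{4K(\ln n-3)}{\xi(1+\ln n)},
$$
and the right side tends to $4K$ as $n\to\infty$ and $\eta\to0$.

*Corollary 1.* Given $z$, some topic has mass at least $1/K$. Its hardest type $c$ in the support of $z$ satisfies $\langle p_s,z\rangle\ge p_{sc}/K$ for all $s$. So $\kappa\le K$. The last example has $K$ topics, which proves sharpness. ∎

### 8.5 Proof of Theorem 2

The vectors $a_s=p_s/w_s$ span a space of dimension $d=\operatorname{rank}P$. Choose $d$ of them, $a_{s_1},\dots,a_{s_d}$, spanning a parallelepiped of largest volume. By Cramer's rule, every $a_s$ is a linear combination of these with coefficients in $[-1,1]$. All entries are nonnegative, so
$$
1/t_c=\max_sa_{sc}\le\sum_{i=1}^da_{s_ic}.
$$
Apply (1) with $x$ uniform on the chosen experts. This gives $V(z)\le d\langle z,t\rangle$.

For sharpness, take $P=\eta I_d$, $w_s=\eta$ and $z$ uniform. Then $t_c=1$. The inequality of arithmetic and geometric means shows that the unresolved mass after $n$ attempts is at least $(1-\eta)^{n/d}$. Hence $V(z)\ge\eta/(1-(1-\eta)^{1/d})$, which tends to $d$ as $\eta\to0$. ∎

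### 8.6 Proof of Proposition 2

Normalize the costs to $(1,x)$ and write $z=(u,1-u)$. Any failure identifies the second type, whose informed cost is $1/a$. Comparing the two possible first attempts gives
$$
\frac{V(z)}{\langle z,t\rangle}=\frac{\min\{u,x\}+(1-u)/a}{u\min\{1,x\}+(1-u)/a}.
$$
The ratio is 1 if $u\in\{0,1\}$. Otherwise it is largest at $x=u$. With $r=u/(1-u)$, its value there is $1+\big(r+1/a+1/(ar)\big)^{-1}$. The maximum is at $r=1/\sqrt a$. ∎

### 8.7 Constructing a Question

**Lemma 4.** *Let $(a_{sc})$ be a nonnegative matrix on $S\times C'$, and let $K\ge1$. Suppose that for every distribution $\zeta$ on $C'$ there are an expert $s$ and a number $\theta\ge1/K$ with*
$$
\theta\,\zeta(\{c:a_{sc}\ge\theta\})\ge\frac1{KL}. \tag{3}
$$
*Then the support of any $y\in\mathbb R_+^{C'}$ can be partitioned into sets $G_i$, each with an answer in $\{1,\dots,L\}$, an expert $s_i$ and an interval $[b_i,b_i+r_i)\subset[0,\infty)$, such that:*

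1. *$0<r_i\le1$, and intervals with the same answer are disjoint;*
2. *$Kr_ia_{s_ic}\ge1$ for all $c\in G_i$;*
3. *$\sum_iy(G_i)g(b_i)\le|y|\int_0^\infty g(b)e^{-b}\,db$ for every nondecreasing $g\ge0$.*

*Proof.* Apply (3) to the normalized restriction of $y$ to the unassigned types. Let $s_i$ be the resulting expert. Let $G_i$ be the set of unassigned types in the support with $a_{s_ic}\ge\theta$, and let $r_i=1/(K\theta)$. Then $G_i$ holds at least a fraction $r_i/L$ of the unassigned mass.

Give $G_i$ the answer whose intervals so far have the least total length, and let $b_i$ be that length. Repeat until the support is exhausted. Properties 1 and 2 hold by construction.

The sequence $b_i$ is nondecreasing, and $b_i\le\sum_{j<i}r_j/L$. The mass unassigned before step $i$ is at most
$$
|y|\prod_{j<i}(1-r_j/L)\le|y|e^{-b_i}.
$$
So the sets with $b_i\ge b$ have total mass at most $|y|e^{-b}$, which implies property 3. ∎

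### 8.8 Proof of Theorem 3

*Part 1.* Fix $w$ and $z$. For each integer $h$, let $C^h=\{c:2^{h-1}<t_c\le2^h\}$. On $C^h$ put $a_{sc}=2^hp_{sc}/w_s$, so that $a_{s(c)c}\ge1$.

We check that (3) holds on $C^h$ with $\theta=1/K$. Suppose it fails for some $\zeta$. Draw an arc $c\to c'$ when $a_{s(c)c'}\ge1/K$. Every type has a loop, and every out-neighbourhood has mass below $1/L$.

In any nonempty subset of the support of $\zeta$, the $\zeta$-weighted average masses of the in- and out-neighbourhoods within that subset are equal. So some type has both masses below $1/L$. Select such a type, delete it and its neighbours, and repeat. Each step deletes mass below $2/L$, so more than $L/2\ge\nu_K$ types are selected. Distinct selected types satisfy $a_{s(c)c'}<1/K\le a_{s(c)c}/K$. This contradicts Definition 4.

Apply Lemma 4 to $z\mathbf1_{C^h}$ for each $h$, using the same $L$ answers. This defines a question on the support of $z$; extend it arbitrarily. For a type $c$ in a set $G_i$ at level $h$, put $f_c=2^h(1+b_i)^2$. Since $\int_0^\infty(1+b)^2e^{-b}db=5$ and $2^h<2t_c$, we get $\langle z,f\rangle\le10\langle z,t\rangle$.

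Fix an answer and $x>0$, and consider the sets with that answer on which $f\le x$. They occur only at levels with $2^h\le x$. At level $h$ their intervals are disjoint and lie in $[0,\sqrt{x/2^h}]$. Give each such set the weight $K2^hr_i$. The total weight is at most
$$
K\sum_{h:\,2^h\le x}\sqrt{x2^h}\le3.5Kx.
$$
Let $v\ge0$ be supported on the union of these sets. By property 2, the weighted sum of the numbers $\langle p_{s_i},v\rangle/w_{s_i}$ is at least $|v|$. One of these numbers is therefore at least $|v|/(3.5Kx)$. Applying Lemma 2 to each answer gives
$$
V_L(z)\le14K\langle z,f\rangle\le140K\langle z,t\rangle.
$$

*Part 2.* Take experts and types as in Definition 4, with $n=\nu_K$, and let $z$ be uniform on these types. Put $w_{s_i}=p_{s_ic_i}$, and $w_s=K$ for all other experts. Then $\langle z,t\rangle\le1$. Lemma 3 applies with $\alpha=1/K$ and $\beta=1/n$. If $L\le n/K$, it gives $V_L(z)\ge K/4$. ∎

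### 8.9 Proof of Theorem 4

*Upper bounds.* For an integer $j\ge1$, put
$$
D=\binom{d+j-1}j,\qquad K=D^{1/(2j)}+2D/L.
$$
We prove that
$$
R(d,L)\le7K. \tag{4}
$$

Fix $w$ and $z$, and put $a_{sc}=t_cp_{sc}/w_s$. This matrix has rank at most $d$, its entries lie in $[0,1]$, and $a_{s(c)c}=1$. For a distribution $\zeta$, define
$$
M_{cc'}=\sqrt{\zeta_c\zeta_{c'}}\,(a_{s(c)c'})^j.
$$
There are $D$ monomials of degree $j$ in $d$ variables, so $\operatorname{rank}M\le D$. Also $\operatorname{tr}M=1$. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{c,c'}M_{cc'}^2$ then shows that some expert has $\sum_c\zeta_ca_{sc}^{2j}\ge1/D$.

If (3) failed for this expert and all $\theta\ge1/K$, we would have
$$
\sum_c\zeta_ca_{sc}^{2j}=\int_0^12j\theta^{2j-1}\zeta(\{a_s\ge\theta\})\,d\theta<K^{-2j}+\frac2{KL}\le\frac1D.
$$
The last step uses $DK^{-2j}\le D^{1/(2j)}/K$ and the definition of $K$. This is a contradiction, so (3) holds.

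Apply Lemma 4 with $y_c=z_ct_c$. For each set $G_i$, give expert $s_i$ the share
$$
\int_{b_i}^{b_i+r_i}\frac{db}{(1+b)^2}\ge\frac{r_i}{(1+b_i)(2+b_i)}
$$
in the mixture for that set's answer. The shares of one answer sum to at most one; allocate the rest arbitrarily. By (1) and property 2, a type $c\in G_i$ costs at most $Kt_c(1+b_i)(2+b_i)$. Since $\int_0^\infty(1+b)(2+b)e^{-b}db=7$, property 3 proves (4).

The stated upper bounds come from three choices of $j$.

- For part 1, take $j=1$, so that $D=d$.
- For part 2, take $j=\lfloor\ln L/\ln d\rfloor\in[1,d]$. Then $D\le d^j\le L$ and $D\le(2ed/j)^j$. With $X=d\ln d/\ln L\ge1$, we get $K\le\sqrt{4eX}+2$, so $7K\le38\sqrt X$.
- For part 3, take $j=d$. Then $D\le4^d/2$ and $K\le3$.

*Lower bounds.* In each example, experts and types have the same index set and $p_{cc}=1$. We take all $w_s=1$ and $z$ uniform, so that $\langle z,t\rangle=1$, and we apply Lemma 3.

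First take $P=I_d$. With $\alpha=0$ and $\beta=1/d$, we get $R(d,L)\ge d/(2L)$.

Next suppose $L\le d^\gamma$. Since $R\ge1$, we may assume $d\ge4$. Let $q$ be the power of two with $q\le\sqrt d<2q$, and let $j=4\gamma+1$. We show that $R(d,L)\ge q/(2j)$, which is at least $\sqrt d/(20\gamma)$. This is trivial if $j>q$.

If $j\le q$, index types and experts by the polynomials of degree below $j$ over $\mathbb F_q$. Let $p_{sc}$ be the fraction of points at which $s$ and $c$ agree. Then $qP$ is the Gram matrix of the indicator vectors of their graphs, so $\operatorname{rank}P\le q^2\le d$. Off-diagonal entries are at most $(j-1)/q$, so we may take $\alpha=(j-1)/q$ and $\beta=q^{-j}$. Since $d\le q^4$, we have $L\le q^{j-1}$. Hence $\alpha+\beta L\le j/q$, as required.

Finally, put $h=1+\ln L$. We may assume $h\le d$. Let $q=\lfloor\sqrt{d/h}\rfloor$ and $j=\lfloor\sqrt{dh}\rfloor$. Index types and experts by all words of length $j$ over $q$ letters, and let $p_{sc}$ be the fraction of positions at which $s$ and $c$ agree. The rank is at most $qj\le d$.

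For a uniform type $c$, the variable $Y=jp_{sc}$ is binomial with parameters $j$ and $1/q$. With $A=2j/q+\ln L$,
$$
\mathbb E(Y-A)^+\le\mathbb Ee^{Y-A}\le1/L.
$$
So we may take $\alpha=A/j$ and $\beta=1/(jL)$. Then $\alpha+\beta L=2/q+h/j\le6\sqrt{h/d}$, which gives $R(d,L)\ge\frac1{12}\sqrt{d/h}$. ∎
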